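# The Price of Erasing Higher Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

LEACE and QLEACE remove the linear and quadratic information about a class label with the smallest possible edit. We determine what it costs to continue to a fixed order $N\ge3$ on a finite dataset. Our data consist of a fixed number $k$ of classes, each with $n$ independent examples in dimension $d\to\infty$. Each class is a centered Lipschitz image of a Gaussian with well-conditioned covariance.

The cost changes abruptly at $n\asymp d^{N-1}$. If $n\gg d^{N-1}$, erasing $N$ moments is asymptotically no more expensive than QLEACE. If $n\ll d^{N-1}$, it costs asymptotically at least half of the variance of the data. In that range, when $N$ is even or $k=2$, it costs as much as making the classes identical. When $N$ is odd, $k\ge3$ and the classes share a covariance, there is a separate intermediate phase in which the cost is exactly half of the variance. Our main lower bound already applies to edits that only push the $N$th moment discrepancy far below sampling noise. For two classes with equal covariance, we also find the optimal tradeoff between distortion and polynomial training loss when $1\ll n\ll d^{N-1}$.

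## 1 Introduction

Neural networks appear to use the low-order statistics of their inputs before the high-order ones (Refinetti et al., 2023; Belrose et al., 2024). Quirke and Belrose (2025) test this by editing a dataset until its low-order statistics say nothing about the label. They match class means with LEACE (Belrose et al., 2023), and covariances with either QLEACE or direct optimization of the pixels. They also prove that matching $N$ moments defeats every polynomial classifier of degree $N$ under a convex loss. Their erasers, however, stop at $N=2$.

Such experiments are informative only if the edit is small. So the natural question is whether the next moments can be erased while leaving the data nearly intact. Existing theory covers means and covariances (see also Singh et al., 2024), complete erasure of distributions (Basu Roy Chowdhury et al., 2025), and the estimation of linear erasers (Aimoldin et al., 2026). We know of no earlier result on the optimal cost of erasing three or more moments from a sample.

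We answer the question for centered, well-conditioned classes generated by Lipschitz maps from Gaussian noise. Suppose for simplicity that the $k$ classes share a population covariance. As $d\to\infty$, the least mean squared edit that matches $N\ge3$ moments is the following fraction of the total variance.

| | $n\ll d^{N-2}$ | $d^{N-2}\ll n\ll d^{N-1}$ | $n\gg d^{N-1}$ |
|---|---|---|---|
| $N$ even | $1-1/k$ | $1-1/k$ | $0$ |
| $N$ odd | $1-1/k$ | $1/2$ | $0$ |

The value $1-1/k$ is the cost of a crude procedure: group the examples into tuples with one from each class, and replace each example by the average of its tuple. This destroys all label information. Wherever $1-1/k$ appears in the table, nothing is saved by erasing only simple features.

The scale $d^{N-1}$ is what one gets by comparing $nd$ unknowns with $d^N$ equations. It is the order of the generic symmetric tensor rank (Alexander and Hirschowitz, 1995) and of the Gaussian designs of Dillon (2025). Closest to our work, Bubeck et al. (2021) show that degree $N$ polynomials fitting random labels on the sphere have Lipschitz constant $\Omega(\sqrt{n/d^{N-1}})$.

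These results do not determine the cost of erasure. Moment-matched datasets exist for every $n$. An eraser may choose a degenerate configuration, to which uniqueness theorems for well-conditioned tensor decompositions (Bhaskara et al., 2014) do not apply. It may also send a few points far away, which changes high moments at almost no cost. Our lower bounds allow all such edits.

## 2 Erasing Moments from Finite Datasets

Fix $k\ge2$, $N$ and $L\ge1$. Constants $C$ depend only on these numbers. We let $d\to\infty$ with $n=n(d)$, and write $a\ll b$ for $a/b\to0$. For random quantities, $o(\cdot)$ is meant in probability. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

A dataset $X$ has $m=kn$ independent rows $x_i\in\mathbb R^d$. Row $i$ has a fixed label $z(i)$ and law $\nu_{z(i)}$. Each label occurs $n$ times.

**Definition 2.1 (Regular Classes).** The classes are **regular** if each $\nu_z$ is the image of a standard Gaussian, of any finite dimension, under an $L$-Lipschitz map, and has mean zero and covariance $\Sigma_z\succeq L^{-2}I$.

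Examples include well-conditioned Gaussians and the uniform law on $[-1,1]^d$. The classes may differ in every moment above the first. We use two standard consequences of the Lipschitz assumption. If $f$ is 1-Lipschitz, then $f(X)-\mathbb Ef(X)$ is sub-Gaussian with parameter $L$. Also, $\operatorname{Var}f(x_i)\le L^2\,\mathbb E\|\nabla f(x_i)\|^2$ for smooth $f$, so $\Sigma_z\preceq L^2I$.

**Definition 2.2 (Erasure Cost).** For an edited dataset $X'$ with the same labels, put
$$
M^{(j)}_z(X')=\frac1n\sum_{z(i)=z}(x_i')^{\otimes j},\qquad \operatorname{cost}(X')=\frac1m\|X'-X\|^2 .
$$
We call $X'$ **$N$-guarded** if $M_z^{(j)}(X')$ is independent of $z$ for every $j\le N$. Let $\mathrm{OPT}_N$ be the infimum of the cost over $N$-guarded datasets. Let $\mathrm{OPT}_\infty$ be the infimum over datasets whose classes are identical multisets.

The edit may depend in any way on all examples and labels. Centering is only a convenience. Guardedness is invariant under a common translation, so the optimal cost is the between-class variance of the sample plus the optimal cost after centering each class.

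Two population quantities will appear. The first is the variance $V=\frac1k\sum_z\operatorname{tr}\Sigma_z$, which has order $d$. The second is the cost of QLEACE,
$$
W=\min_{\Sigma}\frac1k\sum_z\mathcal W_2^2\big(\mathcal N(0,\Sigma_z),\mathcal N(0,\Sigma)\big),
$$
which vanishes when the covariances agree.

### 2.1 The Threshold for Higher Moments

**Theorem 2.3 (Erasure Threshold).** *Let $N\ge3$, let the classes be regular, and let $N_0$ be the largest even integer not exceeding $N$.*

1. *If $n\ll d^{N_0-1}$, then both $\mathrm{OPT}_N$ and $\mathrm{OPT}_\infty$ equal $(1-1/k)V+o(d)$.*
2. *If $N$ is odd and $n\ll d^{N-1}$, then $\mathrm{OPT}_N\ge V/2-o(d)$. Equality holds up to $o(d)$ if $k=2$. It also holds if the $\Sigma_z$ are equal and $n\gg d^{N-2}$.*
3. *If $n\gg d^{N-1}$, then $\mathrm{OPT}_N=W+o(d)$.*

*Proof.* See Appendix A.3, which combines Theorems 2.6 and 2.7 below. ∎

### 2.2 Polynomial LEACE

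Above the threshold, we apply QLEACE and then use a vanishing fraction of the examples to cancel the remaining discrepancies.

**Lemma 2.4 (QLEACE Maps).** *For regular classes there are positive definite matrices $\bar\Sigma,A_1,\dots,A_k$ such that*
$$
A_z\Sigma_zA_z=\bar\Sigma,\qquad \frac1k\sum_zA_z^{-1}=I,\qquad \|A_z\|_{\rm op}\le L^2,
$$
$$
W=\frac1k\sum_z\mathbb E_{\nu_z}\|A_zx-x\|^2=\frac1k\sum_z\operatorname{tr}\big((I-A_z)\Sigma_z\big).
$$

*Proof.* By Quirke and Belrose (2025, Theorem 2.6), the optimal covariance satisfies $\bar\Sigma=\frac1k\sum_z(\bar\Sigma^{1/2}\Sigma_z\bar\Sigma^{1/2})^{1/2}$, and the optimal maps are the $A_z$ with $A_z^{-1}=\bar\Sigma^{-1/2}(\bar\Sigma^{1/2}\Sigma_z\bar\Sigma^{1/2})^{1/2}\bar\Sigma^{-1/2}$. This gives the two matrix identities and the first formula for $W$. The second formula follows from $\operatorname{tr}\bar\Sigma=\frac1k\sum_z\operatorname{tr}(A_z^{-1}\bar\Sigma)=\frac1k\sum_z\operatorname{tr}(\Sigma_zA_z)$. The fixed-point equation gives $\|\bar\Sigma\|_{\rm op}\le L\|\bar\Sigma\|_{\rm op}^{1/2}$, so $L^{-2}A_z^2\preceq\bar\Sigma\preceq L^2I$. ∎

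The next lemma is the familiar iteration of the Poincaré inequality on Appell polynomials. We claim no novelty for it.

**Lemma 2.5 (Cumulant Bound).** *The cumulant tensors of a centered $L$-Lipschitz image of a Gaussian satisfy $\|\kappa_{j+1}\|\le j!\,L^{j+1}\sqrt d$.*

*Proof.* Define tensors $a_j(x)$ by
$$
\frac{e^{\langle\xi,x\rangle}}{\mathbb Ee^{\langle\xi,x\rangle}}=\sum_{j\ge0}\frac{\langle a_j(x),\xi^{\otimes j}\rangle}{j!}.
$$
For symmetric $S$ and $j\ge1$, we have $\mathbb E\langle S,a_j\rangle=0$ and $\partial_l\langle S,a_j\rangle=j\langle S(e_l,\cdot),a_{j-1}\rangle$. The Poincaré inequality and induction give $\mathbb E\langle S,a_j\rangle^2\le(j!L^j)^2\|S\|^2$. Differentiating the cumulant generating function shows that $\kappa_{j+1}(e_l,\cdot)=\mathbb E[\langle e_l,x\rangle a_j(x)]$. By Cauchy–Schwarz, each of these $d$ slices has norm at most $j!L^{j+1}$. ∎

**Theorem 2.6 (Polynomial LEACE).** *Let $N\ge2$. Suppose the classes are centered $L$-Lipschitz images of Gaussians with a common covariance, and $n\ge Cd^{N-1}$. Then $X$ can be made $N$-guarded by overwriting $O(d^{N-1}+\sqrt n)$ examples per class, at expected cost at most $Cd\,(d^{N-1}/n)^{1/3}$.*

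*Proof.* For each $j\le N$ and either sign, there are $\alpha,\beta\in\mathbb R^N$ with
$$
\sum_l\alpha_l^s-\sum_l\beta_l^s=\pm\mathbf 1_{s=j}\qquad(1\le s\le N).
$$
Indeed, the power-sum map has a nonsingular Vandermonde Jacobian at $(1,\dots,N)$. We can therefore change its $j$th output alone by a small amount, and then rescale both vectors.

Reserve the first $r$ examples of each class, with $r$ fixed below. For $z\ge2$ and $j\le N$, let $T_{z,j}$ be the sum of $x_i^{\otimes j}$ over the unreserved examples of class 1, minus the same sum for class $z$.

Suppose $T_{z,j}=\sum\lambda v^{\otimes j}$ with each $\|v\|\le1$. For each term, take $\alpha,\beta$ for the sign of $\lambda$. Put the $N$ points $|\lambda|^{1/j}\alpha_lv$ into reserved slots of class $z$, and the $N$ points $|\lambda|^{1/j}\beta_lv$ into reserved slots of every other class. This cancels the term and changes no other discrepancy relative to class 1. After all terms are treated, the dataset is $N$-guarded. By Hölder's inequality, a list of $s$ terms produces points of total squared norm at most
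$$
Cs^{1-1/j}\Big(\sum\lambda^2\Big)^{1/j}.\tag{1}
$$

It remains to choose the decompositions. By fixing all indices but the last, any order $j$ tensor $S$ is a combination of $d^{j-1}$ products of unit vectors, with squared coefficients summing to $\|S\|^2$. Polarization writes each symmetrized product as a combination of $2^j$ powers $v^{\otimes j}$ with bounded coefficients. We treat three kinds of tensor separately.

- The vector $T_{z,1}$ has expected squared norm at most $Cnd$. Split it into $\lceil\sqrt n\rceil$ equal terms. Then (1) has expectation at most $Cd\sqrt n$.
- For $j\ge2$, we have $\mathbb E\|T_{z,j}-\mathbb ET_{z,j}\|^2\le Cnd^j$. With $s\le Cd^{j-1}$, Jensen's inequality bounds the expectation of (1) by $Cnd\,(d^{j-1}/n)^{1-1/j}$.
- The mean $\mathbb ET_{z,j}$ vanishes for $j\le2$. For $j\ge3$, the moment–cumulant formula writes it as a sum of boundedly many symmetrized products of cumulants, each multiplied by $\pm(n-r)$. In a product of $p\ge1$ cumulants, decompose each factor separately. By Lemma 2.5 this gives $s\le Cd^{j-p}$ and $\sum\lambda^2\le Cn^2d^p$. So (1) is at most
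$$
Cn^{2/j}d^{\,j-1-p(j-2)/j}\le Cnd\,(d^{j-1}/n)^{(j-2)/j}.
$$

Counting terms with zero coefficient, the number of slots needed is a deterministic number of order $d^{N-1}+\sqrt n$. Take this as $r$. The overwritten examples had expected total squared norm at most $Crd$. Adding these bounds and dividing by $m$ proves the theorem. ∎

### 2.3 Approximate Moment Erasure

Gradient-based erasers match moments only approximately. The natural unit of error is sampling noise: two independent samples from the *same* regular class have $N$th moments at expected squared distance $\Theta(d^N/n)$. Below the threshold, any edit that gets far beneath this level is expensive, even if it ignores all lower moments.

**Theorem 2.7 (Robust Lower Bound).** *Let $N\ge3$, let the classes be regular, let $n\ll d^{N-1}$, and let $\zeta=\zeta(d)\to0$. Put $\rho=k$ for even $N$ and $\rho=2$ for odd $N$. With probability tending to one, every $X'$ such that*
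$$
\max_{z,z'}\big\|M_z^{(N)}(X')-M_{z'}^{(N)}(X')\big\|^2\le\zeta\,d^N/n
$$
*has $\operatorname{cost}(X')\ge(1-1/\rho)V-o(d)$.*

*Proof.* See Appendix A.2. ∎

The proof shows that cancellation must be local. For most examples, the contribution to the $N$th moment along the example's own direction has to be canceled by edited points that are strongly correlated with that direction. For even $N$, every class must supply such points. For odd $N$, one partner suffices.

### 2.4 Partial Erasure

We can instead measure erasure by training loss. For two classes with signs $s_i=\pm1$, let
$$
\mathcal L_N(X')=\inf_{\deg f\le N}\ \frac1m\sum_i\log_2\big(1+e^{-s_if(x_i')}\big)\in[0,1].
$$
Replacing both points of $\lceil hn\rceil$ cross-class pairs by their midpoints forces a loss of at least $h$ on *every* classifier. It costs $hV/2+o(d)$. Below the threshold, polynomials cannot be fooled more cheaply.

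**Theorem 2.8 (Loss–Distortion Tradeoff).** *Let $N\ge2$ and $1\ll n\ll d^{N-1}$. Suppose there are two regular classes with the same covariance. With probability tending to one, every $X'$ satisfies*
$$
\operatorname{cost}(X')\ge\mathcal L_N(X')\,V/2-o(d).
$$

*Proof.* See Appendix A.4. ∎

## 3 Consequences

**Cubic Erasure.** Take regular classes with a common covariance, and let $d\ll n\ll d^2$. Matching empirical means and covariances costs $o(V)$ by Theorem 2.6. Matching third moments as well costs $(\frac12+o(1))V$. Matching fourth moments costs $(1-\frac1k+o(1))V$, which is 90% of the variance for ten classes. In this range there is no low-distortion cubic analogue of QLEACE.

**Gradient-Based Erasure.** Our lower bounds concern the edited dataset and not the method that produced it. They apply to every optimizer and every weighting of the objective, with or without constraints on the pixel range.

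**Limitations.** The results are asymptotic and concern empirical moments. Natural images have poorly conditioned covariances, so the theorems do not give numerical predictions for raw pixels. The eraser of Theorem 2.6 may leave the pixel range, and we do not claim that it slows the training of a neural network.

## 4 Conclusion

For regular classes with a common covariance, $N\ge3$ moments can be erased almost for free when $n\gg d^{N-1}$. When $n\ll d^{N-1}$, the edit must be comparable in size to the data. In that range, a slowdown observed after erasure could be caused by the damage as well as by the missing statistics. Two cases remain open: the cost at the boundaries between phases, and the exact cost in the intermediate phase for $k\ge3$ classes with unequal covariances.

## Impact Statement

Concept erasure is used to remove sensitive attributes from data. Our results identify settings where removing them beyond second order necessarily causes large distortion. Matching moments is not by itself a privacy guarantee.

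## A Proofs

### A.1 Uniform Concentration

Both lower bounds test the data with a matrix that depends on the edit. The next lemma permits this when the matrix has $o(md)$ parameters. It adapts the sign-counting argument of Warren (1968). Keeping the linear variables separate avoids the loss of a factor $\log d$.

**Lemma A.1.** *Let $B_1(\theta),\dots,B_J(\theta)$ be symmetric $M\times M$ matrices whose entries are polynomials of degree at most $D$ in $\theta\in\mathbb R^p$, where $D\ge1$ and $1\le p\le M$. Suppose $B_l(\theta)\succeq I$ for all $l,\theta$. Let $\xi=F(\gamma)\in\mathbb R^M$, with $\gamma$ standard Gaussian and $F$ a $\lambda$-Lipschitz map. Then, with an absolute constant $C$,*
$$
\mathbb E\sup_{l,\theta}\big|\langle\xi,B_l(\theta)^{-1}\xi\rangle-\mathbb E\langle\xi,B_l(\theta)^{-1}\xi\rangle\big|\le C\lambda\sqrt v\;\mathbb E\|\xi\|,
$$
*where $v=p\log(2DM/p)+\log J$.*

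*Proof.* Fix a unit vector $b$. The set $U=\{B_l(\theta)^{-1}b\}$ lies in the unit ball. We first bound the VC dimension of the halfspaces $H_u=\{(g,s):\langle g,u\rangle>s\}$ with $u\in U$.

Suppose they shatter $(g_1,s_1),\dots,(g_h,s_h)$. For a given $B=B_l$, put $f_j(\theta)=\langle g_j,B(\theta)^{-1}b\rangle-s_j$. Increase the $s_j$ by small generic amounts. All $2^h$ sign patterns are then realized strictly, as $l$ and $\theta$ vary. By Sard's theorem, zero is a regular value of every subfamily $(f_j)_{j\in I}$. Its zero set $Y_I$ is thus a manifold, and is empty if $|I|>p$. Choose $\theta^0$ so that $\|\theta-\theta^0\|^2$ has only nondegenerate critical points on every $Y_I$. Almost every choice works (Milnor, 1963, Theorem 6.6).

For a realized pattern $\sigma$, minimize $\|\theta-\theta^0\|^2$ subject to $\sigma_jf_j\ge0$ for all $j$. A minimizer is a critical point on $Y_I$, where $I$ is its set of active constraints. It determines $\sigma$ outside $I$. Each such critical point gives a solution of
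$$
Bu=b,\qquad Bw=\sum_{j\in I}\mu_jg_j,\qquad\langle g_j,u\rangle=s_j\ \ (j\in I),\qquad\theta_e-\theta^0_e=\langle w,(\partial_eB)u\rangle\ \ (e\le p).
$$
Eliminating $u$ and $w$ leaves the Lagrange equations, whose Jacobian is nonsingular by regularity and nondegeneracy. So this solution is isolated over $\mathbb C$.

Group the unknowns as $\theta$ and $(u,w,\mu)$, and put $p'=2M+|I|$. There are $p'$ equations of bidegree at most $(D,1)$, and $p$ of bidegree at most $(D,2)$. By the multihomogeneous Bézout theorem (Morgan and Sommese, 1987), the number of isolated solutions is at most the coefficient of $\alpha^p\beta^{p'}$ in $(D\alpha+\beta)^{p'}(D\alpha+2\beta)^p$. This is at most $(2D)^p\binom{4M}{p}\le(8eDM/p)^p$. Summing over $l$, $I$ and the signs on $I$, we find that either $h<p$ or
$$
2^h\le J\,(2eh/p)^p\,(8eDM/p)^p.
$$
Hence $h\le Cv$.

The standard Gaussian measure of $H_u\triangle H_{u'}$ is $1/\pi$ times the angle between $(u,-1)$ and $(u',-1)$. This is at least a constant times $\|u-u'\|$. Dudley's covering bound for VC classes therefore covers $U$ by $(C/\epsilon)^{Cv}$ balls of radius $\epsilon$, for $0<\epsilon\le1$. The entropy integral gives $\mathbb E\sup_{u\in U}|\langle\gamma',u\rangle|\le C\sqrt v$ for standard Gaussian $\gamma'$ (Vershynin, 2018, Chapter 8).

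Finally, the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that $\mathbb E\|f(\gamma)-\mathbb Ef(\gamma)\|_\infty\le\frac\pi2\mathbb E\|f'(\gamma)\gamma'\|_\infty$ for locally Lipschitz vector-valued $f$, where $\gamma'$ is an independent copy of $\gamma$. Apply it to finitely many of our quadratic forms. The right side is
$$
\pi\,\mathbb E\max_{l,\theta}\big|\langle B_l(\theta)^{-1}\xi,F'(\gamma)\gamma'\rangle\big|.
$$
Condition on $\gamma$. Since $\|F'(\gamma)\|_{\rm op}\le\lambda$, the Sudakov–Fernique inequality and the previous paragraph bound the conditional expectation by $C\lambda\sqrt v\,\|\xi\|$. Monotone convergence over a countable dense set of parameters completes the proof. ∎

### A.2 Proof of Theorem 2.7

Put $q=N-1\ge2$. Normalize by setting
$$
\tau_j=\sqrt{\operatorname{tr}\Sigma_{z(j)}/d}\in[1/L,L],\qquad g_j=\frac{x_j}{\tau_j\sqrt d},\qquad u_i=\frac{x_i'}{\sqrt d}.
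$$
Let $G$ have rows $g_j$. It is a $Cd^{-1/2}$-Lipschitz image of a Gaussian, and $\mathbb EGG^\top=I$.

Fix $\beta\in(0,1/2]$. It suffices to prove the bound with error $C\sqrt\beta\,d$. Terms $o(\cdot)$ below may depend on $\beta$, but constants $C$ do not. Set
$$
\delta=\beta^{2N},\qquad\mathcal R=\{2^s/\delta:1\le s\le\lceil1/\delta\rceil\},\qquad R_*=\max\mathcal R,\qquad\epsilon=R_*^{-3},\qquad B=2R_*^2/\epsilon^2.
$$
Choose integers $t\to\infty$ with $t\ll d$ and $(d/t)^q(\zeta+m/d^q)\to0$.

**Step 1: properties of the data.** The following hold with probability tending to one.

(a) $\max_{j,l}|\langle g_j,g_l\rangle-\mathbf 1_{j=l}|=o(1)$.

This follows from concentration and a union bound, since $m$ is at most polynomial in $d$.

(b) For every $s$, every set of $s$ rows of $G$ has operator norm at most $C\big(1+\sqrt{s\log(em/s)/d}\big)$.

This follows from a union bound over the sets of rows and over $\frac14$-nets of the two unit spheres. Consequently, for a unit vector $u$, the $s$th largest of the $|\langle g_j,u\rangle|$ is at most $C\big(s^{-1/2}+\sqrt{\log(em/s)/d}\big)$. Summing over $s$ shows that, whenever $\|u\|\le R\le R_*$,
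$$
\sum_j\langle g_j,u\rangle^{2q-2}\le CR^{2q-2}\Big(1+\frac m{d^{q-1}}\Big),\qquad
\sum_j\min\big(|\langle g_j,u\rangle|,\epsilon\big)^{2q}\le CR^2\epsilon^{2q-2}+CR^{2q}\frac m{d^q}.\tag{2}
$$
For $q=2$, the first bound is (b) with $s=m$.

(c) We have $\langle G,(I-Q)G\rangle\le\operatorname{tr}(I-Q)+o(m)$, uniformly over all matrices
$$
Q=(I+HH^\top)^{-1},\qquad H=\Lambda\,\big[\,R(K-S)\quad R^{-1}\Phi\,\big].\tag{3}
$$
Here $R\in\mathcal R$, $\Lambda$ is diagonal, and $S\in\mathbb R^{m\times m}$ has at most $Bm$ nonzero entries. Further, $K_{ji}=\langle a_j,a_i'\rangle^q$ and $\Phi$ has rows $a_j^{\otimes q}$, for arbitrary $a_j,a_i'\in\mathbb R^t$.

To see this, apply Lemma A.1 to $(I+HH^\top)\otimes I_d$. There are $p\le2mt+m+Bm=o(md)$ parameters, and the degree is at most $4q+2$. The choices of $R$ and of the support of $S$ give $\log J=O(m\log d)$. So $v=o(md)$, and the error is $Cd^{-1/2}\sqrt{vm}=o(m)$. It remains to note that $\mathbb E\langle G,QG\rangle=\operatorname{tr}Q$ and $\|G\|^2=m+o(m)$.

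**Step 2: isolating strong correlations.** Assume (a)–(c), and fix an edit satisfying the hypothesis. We may assume its cost is at most $V$, so that $\sum_i\|u_i\|^2\le Cm$. For any $u$, the sum of $\|u\|^3/R$ over those $R\in\mathcal R$ with $R\ge\|u\|$ is at most $2\|u\|^2$. By averaging, some $R\in\mathcal R$ satisfies
$$
\sum_{\|u_i\|\le R}\|u_i\|^3\le C\delta Rm.
$$
Call $i$ an outlier if $\|u_i\|>R$. There are at most $Cm/R^2$ outliers. Define
$$
\Gamma_{ji}=\begin{cases}\langle g_j,u_i\rangle&\text{if $i$ is not an outlier and }|\langle g_j,u_i\rangle|>\epsilon,\\0&\text{otherwise.}\end{cases}
$$
By (a), any set of at most $B+1$ rows of $G$ has operator norm at most $1+o(1)$. It follows that each column of $\Gamma$ has at most $B$ nonzero entries, and that $\sum_j\Gamma_{ji}^2\le(1+o(1))\|u_i\|^2$. Put $e_j=\sum_i\Gamma_{ji}^2$ and $h_j=\sum_i\Gamma_{ji}^2\|u_i\|$. Then
$$
\sum_je_j\le\sum_i\|u_i\|^2+o(m)\le Cm,\qquad\sum_jh_j\le C\delta Rm.\tag{4}
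$$
Let $S_{ji}=\Gamma_{ji}^q$.

**Step 3: sketching.** Let $P\in\mathbb R^{t\times d}$ have independent $\mathcal N(0,1/t)$ entries. The variable $\langle Pg,Pu\rangle-\langle g,u\rangle$ is an average of $t$ independent centered products of Gaussians, so its $L^{2q}$ norm is at most $C\|g\|\|u\|/\sqrt t$. For a non-outlier $i$, the first bound in (2) then gives
$$
\mathbb E_P\sum_j\big(\langle Pg_j,Pu_i\rangle^q-\langle g_j,u_i\rangle^q\big)^2\le CR^{2q}\Big(\frac{1+m/d^{q-1}}t+\frac m{t^q}\Big)=o(1).
$$
Sum this over the non-outliers. We also have $\mathbb E_P\sum_j\|Pg_j\|^{2q}\le Cm$ and $\mathbb E_P\|P\|^2_{\rm op}\le Cd/t$. By Markov's inequality, we can fix one $P$ for which all three quantities are at most four times their expectations.

Form $K$ and $\Phi$ from $a_j=Pg_j$ and $a_i'=Pu_i$. Then $\|\Phi\|^2\le Cm$. By the second bound in (2), the non-outlier columns of $K-S$ have total squared norm at most
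$$
\big(CR^2\epsilon^{2q-2}+o(1)\big)m\le Cm/R^4 .
$$
Thus, whenever $\|\Lambda\|_{\rm op}\le1$, the matrix $H$ in (3) is the sum of a matrix of rank at most $Cm/R^2$ and a matrix of squared norm at most $Cm/R^2$. By Weyl's inequality for singular values,
$$
\operatorname{tr}(I-Q)=\sum_s\frac{\sigma_s(H)^2}{1+\sigma_s(H)^2}\le\frac{Cm}{R^2}.
$$
Since $(I-Q)^2\preceq I-Q$, property (c) yields
$$
\|(I-Q)G\|\le C\sqrt m/R.\tag{5}
$$

**Step 4: cancellation is local.** Fix two classes. Let $y_i$ equal $1$ on the first, $-1$ on the second and $0$ elsewhere. The hypothesis says that $\|\sum_iy_iu_i^{\otimes N}\|^2\le\zeta n$. Let $Y$ have rows $y_iu_i$. Then $KY=\Phi T$, where
$$
T=\sum_iy_i(Pu_i)^{\otimes q}u_i^\top,\qquad\|T\|^2\le(Cd/t)^q\zeta n=o(m).
$$
Let $v_j$ be row $j$ of $SY$, and set
$$
b_j=\langle g_j,v_j\rangle=\sum_iy_i\Gamma_{ji}^N,\qquad\Lambda_{jj}=\frac{\operatorname{sign}b_j}{1+\|v_j\|}.
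$$
Then $\|\Lambda SY\|\le\sqrt m$. Moreover, $SY=\Phi T-(K-S)Y$, so
$$
\Lambda SY=H\begin{bmatrix}-Y/R\\RT\end{bmatrix}.
$$
As $\|QH\|_{\rm op}\le1$, this gives $\|Q\Lambda SY\|\le C\sqrt m/R$. Combining with (5),
$$
\sum_j\frac{|b_j|}{1+\|v_j\|}=\langle G,Q\Lambda SY\rangle+\langle(I-Q)G,\Lambda SY\rangle\le\frac{Cm}R.\tag{6}
$$

Call $j$ good if it is not an outlier, $e_j\le1/\beta$, $h_j\le\delta R/\beta$, and $|b_j|\le(1+\|v_j\|)/(\beta R)$ for every pair of classes. By (4), (6) and Markov's inequality, all but $C\beta m$ indices are good. We have $\|v_j\|\le e_j^{(q-2)/2}h_j$ and $1/R\le\delta$. So for good $j$ and every pair of classes,
$$
\Big|\sum_iy_i\Gamma_{ji}^N\Big|\le2\delta\beta^{-(q+2)/2}\le\beta^N.\tag{7}
$$

**Step 5: the cost of local cancellation.** Let $j$ be good. If $N$ is even, (7) shows that every class $z$ satisfies
$$
\Gamma_{jj}^N\le\beta^N+\sum_{z(i)=z}\Gamma_{ji}^N.
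$$
Since the $\ell^N$ norm is at most the $\ell^2$ norm, $\Gamma_{jj}^2\le\beta^2+\sum_{z(i)=z}\Gamma_{ji}^2$. If $N$ is odd, (7) gives $|\Gamma_{jj}|^N\le\beta^N+\sum_{i\ne j}|\Gamma_{ji}|^N$, and so $\Gamma_{jj}^2\le\beta^2+\sum_{i\ne j}\Gamma_{ji}^2$. In both cases,
$$
e_j\ge\rho\,(\Gamma_{jj}^2-\beta^2).
$$

For good $j$, we have $|\langle g_j,u_j\rangle|\le|\Gamma_{jj}|+\epsilon$, and $\epsilon\le\beta$. By Cauchy–Schwarz, the other indices contribute at most $C\sqrt\beta\,m$ to $\sum_j|\langle g_j,u_j\rangle|$. Using (a) and (4),
$$
\begin{aligned}
\frac md\operatorname{cost}(X')&=\sum_j\|u_j-\tau_jg_j\|^2\\
&\ge\sum_j\tau_j^2+\sum_{j\text{ good}}\big(\rho\Gamma_{jj}^2-2\tau_j|\Gamma_{jj}|\big)-C\sqrt\beta\,m\\
&\ge\Big(1-\frac1\rho\Big)\sum_j\tau_j^2-C\sqrt\beta\,m.
\end{aligned}
$$
Since $\sum_j\tau_j^2=mV/d$, the theorem follows. ∎

### A.3 Proof of Theorem 2.3

**Part 1.** Replace the $i$th example of every class by the average of the $k$ examples in that position. The classes become identical. By property (a) above, which holds whenever $n$ is at most polynomial in $d$, the cost is $(1-1/k)V+o(d)$. This bounds $\mathrm{OPT}_N\le\mathrm{OPT}_\infty$ from above.

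If $N_0\ge4$, the lower bound is Theorem 2.7 at order $N_0$. Suppose $N_0=2$, so that $n\ll d$. Let $X_z$ and $X_z'$ be the $n\times d$ blocks of class $z$. Equal second moments imply $X_z'=O_zX_1'$ for orthogonal $n\times n$ matrices $O_z$. Minimizing over $X_1'$ gives
$$
m\operatorname{cost}(X')\ge\sum_z\|X_z\|^2-\frac1k\Big\|\sum_zO_z^\top X_z\Big\|^2\ge\Big(1-\frac1k\Big)\|X\|^2-\sqrt n\sum_{z\ne z'}\|X_zX_{z'}^\top\|.
$$
The last term is $o(md)$, because $\mathbb E\|X_zX_{z'}^\top\|^2=n^2\operatorname{tr}(\Sigma_z\Sigma_{z'})\le Cn^2d$.

**Part 2.** The lower bound is Theorem 2.7. For $k=2$, the averaging above attains it.

Now suppose the covariances agree and $n\gg d^{N-2}$. Pair the examples *within* each class, and replace each pair $(x,\tilde x)$ by $(w,-w)$ with $w=(x-\tilde x)/2$. If $n$ is odd, move the leftover example of each class to zero. This costs $V/2+o(d)$.

The vectors $w$ are independent centered Lipschitz images of Gaussians with a common covariance. By Theorem 2.6, they can be edited to an $(N-1)$-guarded family $w'$ at cost $o(d)$. In the dataset of pairs $(w',-w')$, all odd moments vanish, and all even moments up to order $N-1$ agree. It is therefore $N$-guarded. By the triangle inequality its cost is $V/2+o(d)$.

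**Part 3.** Applying the maps $A_z$ of Lemma 2.4 costs $W+o(d)$, by Chebyshev's inequality. The resulting classes satisfy the hypotheses of Theorem 2.6 with $L^3$ in place of $L$. A further edit of cost $o(d)$ makes them $N$-guarded, so $\mathrm{OPT}_N\le W+o(d)$.

Conversely, $2\langle x,x'\rangle\le\langle x,A_zx\rangle+\langle x',A_z^{-1}x'\rangle$ for all $x,x'$. If the edited classes have a common second moment $M'$, this gives
$$
\operatorname{cost}(X')\ge\frac1m\sum_i\langle x_i,(I-A_{z(i)})x_i\rangle+\frac1k\sum_z\operatorname{tr}\big((I-A_z^{-1})M'\big).
$$
By Lemma 2.4 the second term is zero. The first has mean $W$ and variance $O(d^2/n)$. ∎

### A.4 Proof of Theorem 2.8

The key fact is that every coordinate of a small dataset is a limit of low-degree rational functions of a few affine forms. The idea of multiplying by an unknown denominator comes from Welch–Berlekamp decoding and error-locating pairs (Pellikaan, 1992). Products and quotients of vectors below are entrywise.

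**Lemma A.2.** *Let $\mathcal C\subseteq\mathbb R^m$ be a subspace containing $\mathbf 1$, and let $q,t$ be positive integers with $t^q>m$. There are vectors $w_{j,s}\in\mathcal C$, for $1\le j\le q$ and $1\le s\le t$, with the following property. Put $w_{j,0}=\mathbf 1$, $\mathcal A_0=\mathbb R\mathbf 1$ and $\mathcal A_j=\sum_{s=0}^tw_{j,s}\mathcal A_{j-1}$. For every $c\in\mathcal C$ and every index set $Z$, the restriction $c|_Z$ is a limit of vectors $(a/\ell)|_Z$, where $a\in\mathcal A_q$, and $\ell\in\mathcal A_{q-1}$ has no zero on $Z$.*

*Proof.* Choose the $w_{j,s}$ in order. Each is chosen to maximize the dimension of $\big(\sum_{s'\le s}w_{j,s'}\mathcal A_{j-1}\big)|_Z$ for all $Z$ simultaneously. A generic element of $\mathcal C$ does this, since there are finitely many sets $Z$.

The dimension gained by adding $c\mathcal A_{j-1}$ to a space can only decrease as that space grows. So the gain at $\mathcal A_j$ is at most the gain at each of the $t$ choices $w_{j,1},\dots,w_{j,t}$. Hence, for all $c\in\mathcal C$ and all $Z$,
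$$
\dim(\mathcal A_j+c\mathcal A_{j-1})|_Z-\dim\mathcal A_j|_Z\le t^{-1}\dim\mathcal A_j|_Z.\tag{8}
$$

Fix $c$ and put $Z_q=Z$. Given $Z_j$, let
$$
\mathcal K_j=\{\ell\in\mathcal A_{j-1}:(\ell c)|_{Z_j}\in\mathcal A_j|_{Z_j}\}.
$$
Let $Z_{j-1}$ be the set of common zeros of $\mathcal K_j$ in $Z_j$. Choose $\ell_j\in\mathcal K_j$ with no other zeros in $Z_j$, and $a_j\in\mathcal A_j$ equal to $\ell_jc$ on $Z_j$.

The codimension of $\mathcal K_j$ in $\mathcal A_{j-1}$ is the left side of (8) for $Z_j$. Since $\mathcal K_j$ vanishes on $Z_{j-1}$,
$$
\dim\mathcal A_{j-1}|_{Z_{j-1}}\le t^{-1}\dim\mathcal A_j|_{Z_j}.
$$
Thus $\dim\mathcal A_0|_{Z_0}\le m/t^q<1$, which means that $Z_0$ is empty.

Take $a=\sum_j\eta^{q-j}a_j$ and $\ell=\sum_j\eta^{q-j}\ell_j$. On $Z_j\setminus Z_{j-1}$, the terms with index above $j$ vanish, while $\ell_j\ne0$ and $a_j=\ell_jc$. So $\ell$ has no zero on $Z$ for small $\eta>0$, and $a/\ell\to c$ on $Z$ as $\eta\to0$. ∎

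*Proof of Theorem 2.8.* Fix $X'$. Let $\mathcal P\subseteq\mathbb R^m$ be the space of value vectors on $X'$ of polynomials of degree at most $N$. Choose $y\in\mathcal P^\perp$ whose support $Z$ contains the support of every vector in $\mathcal P^\perp$. Every vector vanishing on $Z$ then lies in $\mathcal P$. So a polynomial can output zero on $Z$ and classify all other points with arbitrarily high confidence. Hence
$$
\mathcal L_N(X')\le|Z|/m.\tag{9}
$$

Apply Lemma A.2 with $q=N-1$, $t=\lfloor m^{1/q}\rfloor+1$, and $\mathcal C$ spanned by $\mathbf 1$ and the columns of $X'$. Put $r=\dim\mathcal A_q|_Z$. Each column $c$ of $X'$ has two properties.

- Since $c\mathcal A_q\subseteq\mathcal P$, it lies in $(y\mathcal A_q)^\perp$, which has dimension $m-r$.
- It is a limit of vectors from spaces $\{u:y\ell u\in y\mathcal A_q\}$, where $\ell\in\mathcal A_{q-1}$ has no zero on $Z$. These spaces have dimension $m-|Z|+r$.

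One of the two dimensions is at most $m-|Z|/2$. So $X'$ is a limit of points in product spaces $E=E_1\times\dots\times E_d$, with all factors of the same type and $\dim E_l\le m-|Z|/2$.

Each of the two types has the form $E=\{u:\Psi(\theta)u\in\operatorname{range}\Phi(\theta)\}$. Here $\Psi$ and $\Phi$ are fixed matrices of polynomials of bounded degree, and $\Phi$ has $d(t+1)^q\le3^qmd$ columns (all zero for the first type). The parameter $\theta$ lists $y$, the $w_{j,s}$, and the coefficients of one $\ell$ per column. Its dimension is at most
$$
m+mqt+d(t+1)^{q-1}=o(md).
$$

Put $H=[\,\alpha\Psi\quad-\beta\Phi\,]$, with two more scalar parameters $\alpha$ and $\beta$. View $X$ as a vector, and let $\xi=(X,0)$. Then
$$
\langle\xi,(I+H^\top H)^{-1}\xi\rangle=\|X\|^2-\min_{u,w}\big(\|u-X\|^2+\|w\|^2+\|\alpha\Psi u-\beta\Phi w\|^2\big).
$$
Letting $\beta\to\infty$ and then $\alpha\to\infty$, this converges to $\|\Pi_EX\|^2$, where $\Pi_E$ is the orthogonal projection onto $E$. Lemma A.1 and dominated convergence give, uniformly over all such $E$,
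$$
\|\Pi_EX\|^2=\sum_{l=1}^d\Sigma_{ll}\dim E_l+o(md).
$$
Here $\Sigma$ is the common covariance. The sum is the expectation for fixed $E$, because column $l$ of $X$ has independent centered entries of variance $\Sigma_{ll}$. Since $\|X\|^2=mV+o(md)$, we conclude that
$$
\|X'-X\|^2\ge mV-(m-|Z|/2)V-o(md)=|Z|V/2-o(md).
$$
Together with (9), this proves the theorem. ∎
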